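# The minimax uniform rate for regression under random left truncation with given marginal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study sup-norm estimation of a regression function $m$ when a nonnegative, integrable response is left truncated by an independent variable. The covariate density $v$ and the product $mv$ are Hölder smooth, and $v$ is bounded below on the estimation set. For every pair of continuous marginal distributions of the response and the truncation variable that meets the usual identifiability condition, we find the minimax rate in probability over the joint laws with these marginals. The untrimmed kernel estimator of Ould-Saïd and Lemdani attains it, with a bandwidth that uses the smoothness class but neither marginal. The classical uniform rate is attainable if and only if the response is bounded and the lower endpoints of the two supports differ. For Lipschitz functions of one covariate, a support gap and a moment of order $\beta\ge2$ give the sharp exponent $(\beta-1)/(3\beta-2)$. If instead both marginals are uniform on $[0,1]$, the minimax rate is $(\log n/n)^{1/4}$.

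**Keywords** Kernel · Lynden-Bell estimator · Minimax lower bound · Nonparametric regression · Rate of convergence · Truncated data

## 1 Introduction

Consider a response $Y\ge0$ with distribution function (df) $F$ and a covariate $X\in\mathbb R^d$ with density $v$. We write the regression function as
$$m(x)=\mathbb E[Y\mid X=x]=\psi(x)/v(x).$$
Let $T$ be independent of $(X,Y)$, with df $G$. Under random left truncation, a triple is recorded only if $Y\ge T$, an event of probability $\alpha=\int G\,dF$. The data $(X_i,Y_i,T_i)$, $i\le n$, are iid from the conditional law given this event, and $\mathbf P$, $\mathbf E$ refer to that law. In particular, $Y_i$ has distribution $dF^*=\alpha^{-1}G\,dF$. We denote the endpoints of the supports by $a_F,b_F,a_G,b_G$.

With $R(t)=\#\{i:T_i\le t\le Y_i\}$, the estimator of $G$ due to Lynden-Bell (1971) is
$$G_n(y)=\prod_{i:\,T_i>y}\{1-1/R(T_i)\}.$$
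Ould-Saïd and Lemdani (2006), hereafter OSL, introduced
$$m_{n,h}(x)=\frac{\sum_i Y_i\,G_n(Y_i)^{-1}K\{(x-X_i)/h\}}{\sum_i G_n(Y_i)^{-1}K\{(x-X_i)/h\}}.\tag{1}$$
Terms with $G_n(Y_i)=0$ are dropped, and a ratio with zero denominator is set to zero.

Their uniform result concerns $d=1$ and locally Lipschitz $v$ and $\psi$. It assumes $0=a_G<a_F$, $b_G\le b_F$ and $\mathbb EY^\beta<\infty$ for some $\beta>5/2$; they note that $\beta>2$ is enough. The result is an almost sure error bound, on compact sets where $v>0$, of order
$$\max\Big\{\sqrt{\frac{\log n}{n^{1-2\gamma}h^2}},\ h\Big\},\qquad \gamma\ge0,\quad \gamma>\frac2\beta-\frac12.\tag{2}$$
At best, (2) gives $(\log n/n)^{1/4}$, whereas the classical rate of Stone (1982) is $(\log n/n)^{1/3}$.

Liang, Li and Qi (2009) recovered the classical rate for (1), even with dependent data, assuming a bounded response and a gap between $a_G$ and $a_F$. For complete data, this rate also follows from bounds on conditional moments (Einmahl and Mason 2005). The tail assumptions of OSL are of a different kind, since they involve only the *marginals* $F$ and $G$. So do the conditions $\int G^{-1}dF<\infty$ and $\int G^{-2}dF<\infty$, which replace the gap in the theory of the product-limit estimator (Woodroofe 1985; Stute 1993). In their Remark 1, OSL explain why they do not work under conditions of this latter type.

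We determine how far (2) can be improved with marginal information alone. For every continuous pair $(F,G)$ with $a_G\le a_F$ and $\mathbb EY<\infty$, we compute the minimax uniform rate over the joint laws for which $v$ and $\psi$ are Hölder of order $s$ and $v$ is bounded below. The estimator (1) attains this rate without trimming, however heavy the tails of $Y$ or of the weights. For $s=d=1$, there are three main consequences.

* Under the support and moment assumptions of OSL, the error is $O_{\mathbf P}(n^{-(\beta-1)/(3\beta-2)})$, and no estimator has a larger exponent for all such laws. The exponent in (2) is at most $\min\{1/4,\,1/2-1/\beta\}$.
* For bounded $Y$, the gap can be replaced by $\int G^{-1}dF<\infty$, and the sharp exponent is then $1/4$. When $F$ and $G$ are both uniform on $[0,1]$, a case that OSL exclude, their best rate $(\log n/n)^{1/4}$ is the minimax rate, logarithm included.
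* The rate $(\log n/n)^{1/3}$ is attainable over the class if and only if $a_G<a_F$ and $b_F<\infty$.

We also show by an example that the moment threshold $5/2$ in the central limit theorem of OSL cannot be lowered. Our upper bounds are in probability, uniformly over the class; we do not prove almost sure upper bounds. Our lower bounds exclude faster rates in both senses.

The closest result known to us is that of Dorn (2025), on regression with a propensity score that depends on the covariate and has a polynomial lower tail. He finds an effective loss of smoothness that agrees with the first of the three regimes in (8) below. Gaïffas (2005) and Mou et al. (2023) treat related degenerate designs. Here selection acts on the response, no form is imposed on the tails, and two further polynomial regimes appear.

We borrow several ideas. Perturbing a rarely observed part of a law is the usual route to lower bounds for heavy-tailed means (Devroye et al. 2016). The maximum in (4) is modelled on the formula for the maximum of independent Gaussian variables with unequal variances (see van Handel 2017). Our bandwidth rule is the reversed form of Lepski's method used by Liu and Gao (2019). Lower bounds for a single fixed law were studied for complete data by Antos, Györfi and Kohler (2000).

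Section 2 defines the rate and Sect. 3 the bandwidth. The results are stated in Sect. 4, illustrated in Sect. 5 and proved in Sect. 6.

## 2 The rate associated with a pair of marginal distributions

Let $F$ and $G$ be continuous, with $a_G\le a_F$ and $\mu=\mathbb EY<\infty$. Put
$$\ell(y)=\frac{1+y}{1+\mu},\qquad d\Pi=\ell\,dF,\qquad Z(y)=\frac{\alpha\,\ell(y)}{G(y)}=\frac{d\Pi}{dF^*}(y).$$
Then $\Pi$ is a probability measure, and $Z$ measures the size of a summand in (1). Let
$$z(u)=\inf\{t:\Pi(Z>t)\le u\},\qquad 0<u<1,$$
be the decreasing rearrangement of $Z$, and set $z(u)=0$ for $u\ge1$. On $(0,1)$ we have $z\ge z_{\min}:=\alpha/(1+\mu)$, and $\int_0^1du/z(u)=1$.

For $n\ge2$, define $u_n$ and $\bar z_n$ by
$$\int_0^{u_n}\frac{du}{z(u)}=\frac1n,\qquad \bar z_n(t)=\frac1t\int_{u_n}^{u_n+t}z(u)\,du .$$
Then $u_n\to0$, the function $\bar z_n$ is nonincreasing, and
$$z(u_n+t)\le\bar z_n(t)\le z(u_n)\le nu_n.\tag{3}$$
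For $0<h\le1$, let
$$\nu_n(h)=\frac{u_n}{h^d}+\max_{1\le j\le h^{-d}}\Big\{\frac{\log(ej)\,\bar z_n(jh^d)}{nh^d}\Big\}^{1/2},\tag{4}$$
where $j$ is real. In the first term, $u_n$ is the $\Pi$-mass of a tail that contributes one observation on average. The second term is the largest local noise obtained by sharing the remaining large weights among $j$ cubes of side $h$.

The function $\nu_n$ is continuous and strictly decreasing, and it tends to infinity at $0$. By (3), $\nu_n(h)\to0$ for each fixed $h$. Hence, for large $n$, there is a unique $h_n\in(0,1)$ such that
$$\nu_n(h_n)=h_n^s=:r_n,\tag{5}$$
and $h_n\to0$. We shall prove that $r_n$ is the minimax rate.

## 3 Construction of the bandwidth

For $s>0$, let $\Sigma(s,L)$ be the following Hölder ball on $\mathbb R^d$. The partial derivatives of order at most $k=\lceil s\rceil-1$ are bounded by $L$, and those of order $k$ are $(s-k)$-Hölder with constant $L$. We write $\|\cdot\|$ for the supremum norm on $\Omega=[0,1]^d$.

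Let $K$ be a kernel as in (H3) below and $K_h=h^{-d}K(\cdot/h)$. Taylor's formula gives a constant $C_K$ such that $\|K_h*g-g\|\le C_KLh^s$ for all $g\in\Sigma(s,L)$. Put
$$\bar h=\{8(1+C_KL)\}^{-1/s},\qquad \kappa=8(1+4L)(1+C_KL),$$
and let $\mathcal H_n$ consist of the numbers $\bar h,\bar h/2,\bar h/4,\dots$ that are at least $1/n$. We select
$$\hat h=\min\big\{h\in\mathcal H_n:\ \|m_{n,h}-m_{n,h'}\|\le2\kappa (h')^s\ \text{ for all }h'\in\mathcal H_n,\ h'>h\big\}.\tag{6}$$
This rule uses $s$, $L$ and $K$. It does not use $F$ or $G$.

## 4 Assumptions and main results

The assumptions are as follows.

**(H1)** The dfs $F$ and $G$ are continuous, $a_F\ge0$, $a_G\le a_F$ and $\mu<\infty$. The variable $T$ is independent of $(X,Y)$.

**(H2)** The law $P$ of $(X,Y)$ belongs to the class $\mathcal P$ of laws $f(x\mid y)\,dx\,F(dy)$ for which
$$v=\int f(\cdot\mid y)\,dF(y)\qquad\text{and}\qquad\psi=\int yf(\cdot\mid y)\,dF(y)$$
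have versions in $\Sigma(s,L)$, with $v\ge1/4$ on $\Omega$. We fix a compactly supported $C^\infty$ density $v_0$ equal to $1/2$ on $\Omega$, and take $L\ge1$ large enough that $v_0,\mu v_0\in\Sigma(s,L/2)$.

**(H3)** The kernel $K$ is Lipschitz, vanishes outside $[-1,1]^d$ and has integral one. Its moments of degrees $1,\dots,\lceil s\rceil-1$ vanish.

Constants may depend on $F,G,s,d,L,K$, but not on $n$, $h$ or $P\in\mathcal P$. The symbol $\asymp$ denotes equality up to such constants.

**Theorem 4.1** *Under (H1)–(H3),*
$$\lim_{\Lambda\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\mathbf P\big(\|m_{n,\hat h}-m\|>\Lambda r_n\big)=0 .$$
*The same holds with $h_n$ in place of $\hat h$.*

No estimator has a better rate, even if it is given $F$ and $G$.

**Theorem 4.2** *Assume (H1) and let $\mathcal P$ be as in (H2). The estimators $\tilde m_n$ below may depend on $F$ and $G$.*

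*(i) There is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde m_n}\ \sup_{P\in\mathcal P}\mathbf P\big(\|\tilde m_n-m\|\ge cr_n\big)\ge\tfrac14 .$$

*(ii) For every sequence $\tilde m_n$ and every positive sequence $\gamma_n=o(r_n)$, there is a law $P\in\mathcal P$, not depending on $n$, under which $\|\tilde m_n-m\|$ is not $O_{\mathbf P}(\gamma_n)$.*

Part (ii) also excludes an almost sure bound $O(\gamma_n)$, even with a constant that depends on the law. The next three results evaluate $r_n$ under (H1).

**Corollary 4.3** *If $a_G<a_F$ and $b_F<\infty$, then $r_n\asymp(\log n/n)^{s/(2s+d)}$. In every other case,*
$$r_n\big/(\log n/n)^{s/(2s+d)}\longrightarrow\infty.\tag{7}$$

**Corollary 4.4** *If $z(u)\asymp u^{-\theta}$ on $(0,1)$ for some $\theta>0$, then*
$$r_n\asymp\begin{cases}n^{-s/(2s+d+d\theta)},&\theta<1,\\[2pt] (\log n/n)^{s/(2s+2d)},&\theta=1,\\[2pt] n^{-s/\{(s+d)(1+\theta)\}},&\theta>1.\end{cases}\tag{8}$$

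**Corollary 4.5** *Let $\beta\ge2$ and $\varrho=s/\{2s+d\beta/(\beta-1)\}$. If*
$$\int(1+y)^\beta\,G(y)^{1-\beta}\,dF(y)<\infty,\tag{9}$$
*then $r_n=O(n^{-\varrho})$. For each $\varrho'>\varrho$, there is a pair $(F,G)$ satisfying (H1) and (9) for which no sequence of estimators has error $O_{\mathbf P}(n^{-\varrho'})$ under every $P\in\mathcal P$. The pair can be chosen with $0=a_G<a_F$ and $b_G\le b_F$, or alternatively with $b_F<\infty$.*

*Remark 1* When $a_G<a_F$, condition (9) is the moment assumption $\mathbb EY^\beta<\infty$ of OSL. For bounded $Y$, it is Woodroofe's condition if $\beta=2$ and Stute's if $\beta=3$. In the worst case, these two conditions replace the dimension $d$ in the classical exponent by $2d$ and $3d/2$, respectively.

*Remark 2* With the bandwidth $h_n$, the proof of Theorem 4.1 uses $v$ and $\psi$ only near $\Omega$. It therefore applies to any compact set on which $v$ is positive and near which both functions are Hölder of order $s$. This covers the local formulation of OSL.

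The last result concerns their central limit theorem. Besides a moment of order $\beta>5/2$, that theorem assumes that the joint density $\mathbf f$ has two continuous derivatives in $x$ and that
$$\int\sup_{x\in\mathcal U}\big|y\,\partial_x^k\mathbf f(x,y)\big|\,dy<\infty,\qquad k=1,2,\tag{10}$$
on a neighbourhood $\mathcal U$ of the point of interest.

**Proposition 4.6** *Let $d=1$. There is a model with $0=a_G<a_F$, $b_G\le b_F$ and $v(0)>0$ that has these smoothness properties with $\mathcal U=\mathbb R$, has $\mathbb EY^\beta<\infty$ for all $\beta<5/2$, and in which*
$$\sqrt{nh}\,\{m_{n,h}(0)-m(0)\}$$
*is not tight. This holds for every bounded, compactly supported probability density $K$ and every deterministic bandwidth sequence with $h\to0$ and $nh\to\infty$.*

*Remark 3* The following calculation explains the value $5/2$. Let $p$ be the density of $Y$ and $A(y)=\sup_{\mathcal U}|\partial_x^2\mathbf f(\cdot,y)|$. Averaging over $[x-t,x+t]\subset\mathcal U$ gives $\mathbf f(x,y)\le p(y)/(2t)+A(y)t^2/6$. Optimizing in $t$ gives $\mathbf f(x,\cdot)\le C(p+p^{2/3}A^{1/3})$. By Hölder's inequality,
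$$\int y^2\mathbf f(x,y)\,dy\le C\,\mathbb EY^2+C\,(\mathbb EY^{5/2})^{2/3}\Big(\int yA(y)\,dy\Big)^{1/3}.$$
Thus (10) turns a marginal moment of order $5/2$ into a finite conditional variance.

## 5 Examples

### 5.1 No gap between the supports

Let $F$ be uniform on $[0,1]$ and $G(y)=y^\theta$ there. Then $Z(y)\asymp y^{-\theta}$ and $z(u)\asymp u^{-\theta}$, so (8) applies. For $\theta=s=d=1$, both marginals are uniform and $r_n\asymp(\log n/n)^{1/4}$.

### 5.2 Unbounded responses

Let $G$ be uniform on $[0,2]$ and $1-F(y)=y^{-\beta}$ for $y\ge1$, with $\beta>1$. Then $Z(y)\asymp y$ and $\Pi((y,\infty))\asymp y^{1-\beta}$. Hence (8) applies with $\theta=1/(\beta-1)$.

If instead $1-F(y)=e^{1-y}$ for $y\ge1$, then $z(u)\asymp\log(e/u)$ and $u_n\asymp\log n/n$. We have $\bar z_n(t)\le C\log(e/t)$. At $h=h_n$, this bound and the choice $j=h^{-d/2}$ show that the maximum in (4) has order $\log(1/h)/\sqrt{nh^d}$. Therefore
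$$r_n\asymp(\log^2n/n)^{s/(2s+d)}.$$
Neither $j=1$ nor $j=h^{-d}$ gives this order, so the intermediate values of $j$ in (4) are needed.

## 6 Proofs

We first compare the estimated weights with the true ones. Fix $y_0$ with $0<F(y_0)<1$, so that $G(y_0)>0$, and put
$$\eta_i=\frac{G(Y_i)\,G_n(y_0)}{G_n(Y_i)\,G(y_0)}-1 .$$
The next lemma requires no integrability condition. Its proof uses the counting process approach of Keiding and Gill (1990). See Woodroofe (1985) on the vanishing of the product-limit factors, and Xiong (2026) for consistency of the weights under integrability conditions.

**Lemma 6.1** *Under (H1), there are events $\mathcal E_n$ with $\mathbf P(\mathcal E_n)\to1$ on which $G_n(y_0)$ and all $G_n(Y_i)$ are positive, and*
$$1_{\mathcal E_n}\sum_{i=1}^n\eta_i^2=O_{\mathbf P}(1).$$
*Both statements are uniform over $\mathcal P$.*

*Proof* Uniformity is automatic, since the law of the pairs $(Y_i,T_i)$ depends only on $F$ and $G$.

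Given the responses, the $T_i$ are independent, with dfs $G(t)/G(Y_i)$ for $t\le Y_i$. As $t$ decreases, the process $\#\{i:T_i\ge t\}$ therefore has compensator $\int_t^\infty R\,dG/G$. Write $R^{-1}=1_{\{R>0\}}/R$ and $I_i=(Y_i\wedge y_0,\,Y_i\vee y_0]$. Define
$$D_i=\sum_{T_k\in I_i}\frac1{R(T_k)}-\int_{I_i}1_{\{R>0\}}\frac{dG}G,\qquad Q_i=\sum_{T_k\in I_i}\frac1{R(T_k)^2},$$
and $N(t)=\#\{i:t\in I_i\}$. The martingale isometry and the compensation formula give
$$\mathbf E\sum_iD_i^2=\mathbf E\sum_iQ_i=\int\mathbf E[N(t)R^{-1}(t)]\,\frac{dG(t)}{G(t)}.\tag{11}$$

An observation is counted in $R(t)$ with probability $p(t)=G(t)\{1-F(t)\}/\alpha$. Only points with $p(t)>0$ contribute to (11). If $B$ is binomial with parameters $n-1$ and $p$, then
$$\mathbf E[1_{\{B>0\}}/B]\le2\,\mathbf E[1/(B+1)]\le2/(np).$$
For $t\le y_0$, $N(t)$ counts the observations with $Y_i<t$, and none of these is counted in $R(t)$. For $t>y_0$, we have $N(t)=R(t)+\#\{i:T_i>t\}$ and $\mathbf P(T_i>t)\le\{1-F(t)\}\{1-G(t)\}/\alpha$. Conditioning on one observation at a time, we obtain $\mathbf E[N(t)R^{-1}(t)]\le H(t)$, where
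$$H(t)=\frac{2\int_{y<t}G\,dF}{G(t)\{1-F(y_0)\}}\quad(t\le y_0),\qquad H(t)=\frac2{G(t)}\quad(t>y_0).$$
Since $\int_y^\infty G^{-2}dG\le1/G(y)$, Fubini's theorem gives
$$\int H\,\frac{dG}G\le\frac2{1-F(y_0)}+\frac2{G(y_0)}.\tag{12}$$

The expected number of indices $k$ with $N(T_k)\ge1$ and $R(T_k)=1$ is at most
$$\mathbf E\sum_k\frac{1_{\{N(T_k)\ge1\}}}{R(T_k)^2}\le\int_{p>0}\min\Big\{H,\frac2{np}\Big\}\frac{dG}G,$$
which tends to zero by dominated convergence. Let $\mathcal E_n$ be the event that there is no such index, there are no ties, and $\min Y_i<y_0<\max Y_i$. Then $\mathbf P(\mathcal E_n)\to1$.

On $\mathcal E_n$, the set $\{N\ge1\}$ is $(\min Y_i,\max Y_i]$. Hence every factor in $G_n(y_0)$ and $G_n(Y_i)$ is at least $1/2$. Moreover, $R>0$ on this interval: if $R(t)=0$, the first $T_k$ above $t$ would lie in the interval and have $R(T_k)=1$. As $0\le-\log(1-x)-x\le x^2$ for $0\le x\le1/2$, it follows that
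$$|\log(1+\eta_i)|\le|D_i|+Q_i .$$
By (11) and (12), the Euclidean norm of $(\log(1+\eta_i))_{i\le n}$ is $O_{\mathbf P}(1)$. The inequality $|e^x-1|\le|x|e^{|x|}$ completes the proof. □

Since $\Pi$ has no atoms, the function
$$U(y)=\Pi\{Z>Z(y)\}+\Pi\{y'\le y:Z(y')=Z(y)\}$$
is uniform on $(0,1)$ under $\Pi$, and $Z=z(U)$ almost everywhere. In particular, $F^*(U\le u_n)=1/n$.

The next lemma limits the variance that a joint law can concentrate on a given set of covariate values.

**Lemma 6.2** *Under (H1) and (H2), every Borel set $B\subset\mathbb R^d$ of finite positive volume $|B|$ satisfies*
$$\mathbf E\big[Z(Y_1)^2\,1_{\{X_1\in B,\ U(Y_1)>u_n\}}\big]\le2L|B|\,\bar z_n(|B|).$$

*Proof* The measure $d\Pi_B=\{\int_Bf(x\mid y)\,dx\}\,d\Pi$ is at most $\Pi$. Its mass is $\int_B(v+\psi)/(1+\mu)\le2L|B|$. The expectation equals $\int_{U>u_n}z(U)\,d\Pi_B$. Since $z$ is nonincreasing, this is at most
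$$\int_{u_n}^{u_n+2L|B|}z(u)\,du=2L|B|\,\bar z_n(2L|B|)\le2L|B|\,\bar z_n(|B|).\qquad\square$$

Put $\xi_i=Z(Y_i)/n$. Let $g$ range over the two functions $1/\ell(y)$ and $y/\ell(y)$, both bounded by $1+\mu$. Define
$$S(h)=\max_g\sup_{x\in\Omega}\Big|\sum_i\Big[\xi_ig(Y_i)K\Big(\frac{x-X_i}h\Big)-\mathbf E\,\xi_ig(Y_i)K\Big(\frac{x-X_i}h\Big)\Big]\Big|,$$
$$W(h)=\sup_{x\in\Omega}\Big(\sum_i\xi_i^2\,1_{\{|x-X_i|_\infty\le h\}}\Big)^{1/2}.$$

**Lemma 6.3** *Under (H1)–(H3), $\mathbf E[S(h)+W(h)]\le Ch^d\nu_n(h)$ for $h_n\le h\le1$.*

*Proof* We use two standard inequalities. Let $\{\phi_x\}$ be functions of one observation, indexed by a cube of side $h$, with $|\phi_x|\le\Phi$ and $|\phi_x-\phi_{x'}|\le\Phi|x-x'|/h$. Put $\sigma^2=n\mathbf E\Phi^2$ and
$$\Xi=\sup_x\Big|\sum_i\{\phi_x(X_i,Y_i)-\mathbf E\phi_x\}\Big|+\Big(\sum_i\Phi(X_i,Y_i)^2\Big)^{1/2}.$$
The class has polynomial uniform covering numbers. Theorem 2.14.1 of van der Vaart and Wellner (1996) therefore gives
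$$\mathbf E\,\Xi^2\le C\sigma^2.\tag{13}$$
If also $\Phi\le b$, then Talagrand's inequality (Bousquet 2002) for the first term and Bernstein's inequality for the second give
$$\mathbf P\{\Xi>C(\sigma\sqrt t+bt)\}\le2e^{-t},\qquad t\ge1.\tag{14}$$

Write $\nu=\nu_n(h)$, so that $\nu\le h_n^s\le h^s$. Split the observations according to whether their response lies in
$$A_1=\{U\le u_n\},\quad A_2=\{u_n<U\le u_n+h^d\},\quad\text{or}\quad A_3=\{U>u_n+h^d\}.$$
By the triangle inequality, it suffices to bound the contribution of each group to $S+W$.

The first group contributes at most $C\,\mathbf E\sum_i\xi_i1_{A_1}(Y_i)=Cu_n\le Ch^d\nu$ in expectation.

For the other groups, cover $\Omega$ by a grid of $J\le(2/h)^d$ cubes of side $h$. Let $B_1,\dots,B_J$ be the concentric cubes of side $3h$. Almost every point lies in at most $3^d$ of them. For group $l$ and cube $j$, we apply (13) or (14) with
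$$\Phi_{lj}=Cn^{-1}Z(Y)1_{A_l}(Y)1_{B_j}(X),\qquad\sigma_{lj}^2=n\mathbf E\Phi_{lj}^2,$$
and denote the resulting variable by $\Xi_{lj}$.

For the second group,
$$\sum_j\sigma_{2j}^2\le Cn^{-1}h^d\bar z_n(h^d)\le C(h^d\nu)^2.$$
Hence (13) gives $\mathbf E\max_j\Xi_{2j}\le(\sum_j\mathbf E\,\Xi_{2j}^2)^{1/2}\le Ch^d\nu$.

For the third group, (3) gives $\Phi_{3j}\le C\bar z_n(h^d)/n\le Ch^d\nu^2$. Order the cubes so that $\sigma_{3j}$ is nonincreasing. The set $B_1\cup\dots\cup B_j$ has volume between $jh^d$ and $3^djh^d$. Lemma 6.2 then yields
$$j\sigma_{3j}^2\le\sum_{k\le j}\sigma_{3k}^2\le Cn^{-1}jh^d\,\bar z_n(jh^d).$$
By (4), $\sigma_{3j}^2\log(ej)\le C(h^d\nu)^2$. For $h^{-d}<j\le J$, this follows by comparison with the value $j=h^{-d}$ in (4).

Now apply (14) with $t=2\log(ej)+\tau$, where $\tau\ge0$, and sum over $j$. With probability at least $1-2e^{-\tau}$,
$$\max_j\Xi_{3j}\le Ch^d\nu\big[1+\sqrt\tau+\nu\{\log(e/h)+\tau\}\big]\le Ch^d\nu(1+\tau).$$
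The last step uses $\nu\le h^s$. Integration over $\tau$ completes the proof. □

*Proof of Theorem 4.1* On $\mathcal E_n$, multiply the numerator and denominator of (1) by $\alpha G_n(y_0)/\{nh^dG(y_0)\}$. This gives $m_{n,h}=\hat\psi_h/\hat v_h$, where $\hat v_h$ and $\hat\psi_h$ equal
$$h^{-d}\sum_i(1+\eta_i)\,\xi_i\,g(Y_i)K\{(x-X_i)/h\}$$
for $g=1/\ell$ and $g=y/\ell$, respectively. With the $\eta_i$ replaced by zero, these sums have expectations $K_h*v$ and $K_h*\psi$. Let $|\eta|^2=\sum_i\eta_i^2$. By the Cauchy–Schwarz inequality,
$$\Delta(h):=\max\{\|\hat v_h-K_h*v\|,\ \|\hat\psi_h-K_h*\psi\|\}\le C(1+|\eta|)\,h^{-d}\{S(h)+W(h)\}.\tag{15}$$
On $\Omega$ we have $v\ge1/4$ and $|m|\le4L$. Therefore
$$\|m_{n,h}-m\|\le8(1+4L)\{\Delta(h)+C_KLh^s\}\quad\text{if}\quad\Delta(h)+C_KLh^s\le\tfrac18.\tag{16}$$
Lemmas 6.1 and 6.3 give $\Delta(h_n)=O_{\mathbf P}(r_n)$ uniformly over $\mathcal P$. This proves the assertion for $h_n$.

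For $\hat h$, fix $\Lambda,\Lambda'\ge1$. Since $h_n^{s+d}\ge u_n\ge z_{\min}/n$, we have $1/n\le\Lambda h_n\le\bar h$ for large $n$. Let $h_*$ be the smallest element of $\mathcal H_n$ that is at least $\Lambda h_n$, so that $h_*\le2\Lambda h_n$.

Consider the event that $\mathcal E_n$ occurs and $\Delta(h)\le h^s$ for all $h\ge h_*$ in $\mathcal H_n$. By (15), Lemma 6.3 and Markov's inequality, its complement has probability at most
$$\mathbf P(\mathcal E_n^c)+\mathbf P(\mathcal E_n,\ |\eta|>\Lambda')+C\Lambda'\sum_{h\in\mathcal H_n,\ h\ge h_*}\frac{r_n}{h^s}.$$
The last term is at most $C\Lambda'\Lambda^{-s}$. The upper limit of this bound can thus be made arbitrarily small by choosing first $\Lambda'$ and then $\Lambda$ large.

On that event, (16) gives $\|m_{n,h}-m\|\le\kappa h^s$ for all $h\ge h_*$ in $\mathcal H_n$. So $h_*$ satisfies the condition in (6), and $\hat h\le h_*$. Consequently,
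$$\|m_{n,\hat h}-m\|\le\|m_{n,\hat h}-m_{n,h_*}\|+\|m_{n,h_*}-m\|\le3\kappa(2\Lambda)^sr_n.\qquad\square$$

We turn to the lower bound. Until the end of its proof, write $h=h_n$ and $r=r_n$. Fix $c_0>0$ with $\mu-c_0>a_F$, and put $\Gamma=[\mu-c_0,\mu+c_0]$. Then $Z$ is bounded on $\Gamma$, and $\pi_0:=\Pi(\Gamma^c)>0$. The next lemma selects the responses to be perturbed.

**Lemma 6.4** *For large $n$, there are $j\in[1,h^{-d}]$ and a function $\delta$, vanishing on $\Gamma$, such that*
$$0\le\delta\le C,\quad\Pi(\delta>0)\le2jh^d,\quad\int\delta\,d\Pi=rjh^d,\quad n\int\delta^2dF^*\le Cj\log(ej).\tag{17}$$

*Proof* We first find a function $\delta_0$ satisfying (17) and $\Pi(\delta_0>0)\le jh^d$, with no requirement on $\Gamma$. By (5), both terms in (4) are at most $r$, and one of them is at least $r/2$.

If $u_n/h^d\ge r/2$, take $j=1$ and $\delta_0=(rh^d/u_n)1_{\{U\le u_n\}}$. Then $\delta_0\le2$, $\Pi(\delta_0>0)=u_n\le h^d$, $\int\delta_0\,d\Pi=rh^d$ and $n\int\delta_0^2dF^*\le4$.

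Otherwise, some $j_0\in[1,h^{-d}]$ satisfies
$$\int_{u_n}^{u_n+j_0h^d}z(u)\,du\ge\frac{nr^2h^{2d}j_0}{4\log(ej_0)}.$$
Split this integral at $u_n+h^d$, and consider the two choices

(a) $j=1$ and $A=\{u_n<U\le u_n+h^d\}$;

(b) $j=j_0$ and $A=\{u_n+h^d<U\le u_n+j_0h^d\}$.

Since $j_0\ge\log(ej_0)$, at least one of them satisfies
$$V:=\int_AZ\,d\Pi\ge\frac{nr^2h^{2d}j}{8\log(ej)}.$$
For that choice, put $\delta_0=rjh^dZ1_A/V$. Then $\int\delta_0\,d\Pi=rjh^d$, and
$$n\int\delta_0^2\,dF^*=\frac{n(rjh^d)^2}V\le8j\log(ej),\qquad\delta_0\le\frac{8\log(ej)\,Z1_A}{nrh^d}.$$
In case (a), (3) gives $Z\le nu_n\le nrh^d$ on $A$, so $\delta_0\le8$. In case (b), it gives $Z\le\bar z_n(h^d)\le nr^2h^d$ on $A$, so $\delta_0\le8h^s\log(eh^{-d})\le C$.

It remains to move the mass of $\delta_0$ out of $\Gamma$. Choose $A'\subset\Gamma^c$ with $\Pi(A')=\pi_0jh^d$, and set
$$w=\int_\Gamma\delta_0\,d\Pi,\qquad\delta=\delta_01_{\Gamma^c}+\frac w{\pi_0jh^d}1_{A'}.$$
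The added term is at most $r/\pi_0$, so the first three properties in (17) hold. By the Cauchy–Schwarz inequality and the boundedness of $Z$ on $\Gamma$, we have $w^2\le Cjh^d\int\delta_0^2dF^*$. Also $F^*(A')\le\pi_0jh^d/z_{\min}$. Hence $\int\delta^2dF^*\le C\int\delta_0^2dF^*$. □

Let $M=\lfloor j^{1/d}\rfloor^d$, so that $2^{-d}j\le M\le j$. Divide $D=[0,M^{1/d}h]^d\subset\Omega$ into $M$ cubes of side $h$, with centres $x_1,\dots,x_M$. Fix a $C^\infty$ function $\varphi$ supported in $(-1/2,1/2)^d$, with $\int\varphi=0$ and $\varphi(0)=\sup|\varphi|=1$. Put $\varphi_k(x)=\varphi\{(x-x_k)/h\}$ for $k\ge1$, and $\varphi_0=0$.

**Lemma 6.5** *There are $\varepsilon,c_1>0$ such that, for large $n$, one can find laws $P_0,\dots,P_M\in\mathcal P$ and numbers $a_0,a_1=O(r)$ with the following properties.*

*(i) Under $P_k$, $v=v_0+\varepsilon a_0\varphi_k$ and $\psi=\mu v_0+\varepsilon a_1\varphi_k$.*

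*(ii) If $|m'-\mu|\le c_0/2$, then $a_1-m'a_0\ge c_1r$.*

*(iii) The Kullback–Leibler divergence of the observed sample under $P_k$ from that under $P_0$ is at most $\log(eM)/100$.*

*Proof* We first concentrate the responses in $A=\{\delta>0\}$ over $D$, without changing $F$, $v_0$ or $\mu v_0$. Choose bounded functions $g_0,g_1$ such that
$$\int y^kg_l(y)\,dF(y)=1_{\{k=l\}},\qquad k,l\in\{0,1\}.$$
Linear combinations of $1$ and $1_{\{y\le\mu\}}$ will do, because $F$ is nondegenerate. Set
$$q=1_A-F(A)\,g_0-\Big(\int_Ay\,dF\Big)g_1.$$
Then $\int q\,dF=\int yq\,dF=0$. By (17), $|q-1_A|\le C_1|D|$ for a constant $C_1$. With $\lambda=1/\{4(1+C_1)\}$, define
$$f_0(x\mid y)=v_0(x)+\lambda q(y)\Big\{\frac{1_D(x)}{|D|}-v_0(x)\Big\}.$$
This function integrates to one in $x$ and is nonnegative outside $D$. On $D$ we have $v_0=1/2$, and $|D|\le1$, so
$$f_0(x\mid y)\ge\frac14+\frac{\lambda1_A(y)}{2|D|},\qquad x\in D.\tag{18}$$
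Thus $f_0$ defines a law $P_0$ with marginal $F$, for which $v=v_0$ and $\psi=\mu v_0$.

Now put
$$f_k(x\mid y)=f_0(x\mid y)+\frac{\varepsilon}{|D|}\,\delta(y)\,\mathrm{sgn}(y-\mu)\,\varphi_k(x).$$
By (17) and (18), this is a density in $x$ when $\varepsilon$ is small. The resulting law $P_k$ satisfies (i) with
$$a_l=|D|^{-1}\int y^l\delta(y)\,\mathrm{sgn}(y-\mu)\,dF(y),\qquad |a_0|+|a_1|\le2^d(1+\mu)r.$$
Since $r=h^s$, the functions $r\varphi_k$ lie in a fixed Hölder ball of order $s$. Hence $P_k\in\mathcal P$ for small $\varepsilon$.

For $y\notin\Gamma$ and $|m'-\mu|\le c_0/2$, we have $(y-m')\,\mathrm{sgn}(y-\mu)\ge|y-\mu|/2\ge c_1\ell(y)$ with a constant $c_1>0$. Therefore $a_1-m'a_0\ge c_1|D|^{-1}\int\delta\,d\Pi\ge c_1r$, which is (ii).

The observed pair $(Y_i,T_i)$ has the same law under every $P_k$. Given this pair, $X_i$ has density $f_k(\cdot\mid Y_i)$. Bounding the divergence of each observation by its chi-square divergence, and using (18) and (17), we obtain the bound
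$$n\iint\frac{(f_k-f_0)^2}{f_0}\,dx\,dF^*\le\frac{2\varepsilon^2}{\lambda M}\,n\int\delta^2dF^*\le C\varepsilon^2\log(eM).$$
A small enough $\varepsilon$ gives (iii). □

*Proof of Theorem 4.2* We use the following consequence of Theorems 2.2 and 2.5 of Tsybakov (2009). Suppose that $M+1\ge2$ laws have parameters at mutual distance at least $2\zeta$, and divergences from the first law at most $\log(eM)/100$. Then every estimator has error at least $\zeta$, with probability at least $1/4$, under one of them.

Let $\mathcal P_0=\{P\in\mathcal P:\|m-\mu\|\le c_0/2\}$. This set is convex, and for large $n$ it contains the laws of Lemma 6.5. Fix $P\in\mathcal P_0$ and $t\in(0,1]$, and put
$$P_k^t=(1-t)P+tP_k .$$
Since $\alpha$ is constant over $\mathcal P$, the law of one observation is affine in the law of $(X,Y)$. By convexity of the divergence, the mixtures therefore satisfy Lemma 6.5(iii).

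Let $k\ge1$. All the laws $P_{k'}^t$ with $k'\ne k$ have the same values $v'$ and $m'$ of $v$ and $m$ at $x_k$, and $|m'-\mu|\le c_0/2$. Under $P_k^t$,
$$m(x_k)-m'=\frac{t\varepsilon(a_1-m'a_0)}{v'+t\varepsilon a_0}\ge\frac{t\varepsilon c_1}L\,r_n .$$
So, for large $n$, every estimator satisfies
$$\max_{0\le k\le M}\mathbf P_{P_k^t}\Big(\|\tilde m_n-m\|\ge\frac{t\varepsilon c_1}{2L}\,r_n\Big)\ge\frac14.\tag{19}$$
Taking $t=1$ proves (i).

For (ii), give $\mathcal P_0$ the total variation metric. A Cauchy sequence has conditional densities converging in $L^1(dx\otimes dF)$. Since $F$ is fixed and has a finite mean, both $v$ and $\psi$ then converge in $L^1(dx)$. The ball $\Sigma(s,L)$ is compact for locally uniform convergence, so the limits have versions in it and the convergence is locally uniform. Thus $\mathcal P_0$ is complete, and $P\mapsto m$ is continuous for $\|\cdot\|$. For fixed $n$, the law of the observed sample is also continuous in total variation.

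Suppose that $\|\tilde m_n-m\|=O_{\mathbf P}(\gamma_n)$ under every $P\in\mathcal P_0$. Then the sets
$$\mathcal C_N=\Big\{P\in\mathcal P_0:\ \mathbf P\big(\|\tilde m_n-m\|>\sqrt{\gamma_nr_n}\big)\le\tfrac15\ \text{ for all }n\ge N\Big\}$$
cover $\mathcal P_0$. They are closed, because the two continuity properties make each of these probabilities lower semicontinuous in $P$.

By Baire's theorem, some $\mathcal C_N$ contains a ball of $\mathcal P_0$, with centre $P$ say. For a fixed small $t$, this ball contains all the mixtures $P_k^t$, for all large $n$. Since $\sqrt{\gamma_nr_n}=o(r_n)$, this contradicts (19). □

*Proof of Corollary 4.3* By continuity of $G$, the function $z$ is bounded exactly when $a_G<a_F$ and $b_F<\infty$. In that case $u_n\le C/n$, and
$$\nu_n(h)\le\frac C{nh^d}+C\Big\{\frac{\log(e/h)}{nh^d}\Big\}^{1/2}.$$
This gives the upper bound on $r_n$.

In every case, (3) and the choice $j=h_n^{-d/2}$ in (4) give
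$$\frac{nh_n^{2s+d}}{\log(1/h_n)}\ge\frac d2\,z(u_n+h_n^{d/2})\longrightarrow\frac d2\,z(0+).$$
The limit is positive, which gives the matching lower bound. It is infinite when $z$ is unbounded, which gives (7). □

*Proof of Corollary 4.4* Here $u_n\asymp n^{-1/(1+\theta)}$. Take $h=h_n$, so that $u_n\le r_nh^d=o(h^d)$. Uniformly for $h^d\le t\le1$,
$$t\,\bar z_n(t)\asymp\begin{cases}t^{1-\theta},&\theta<1,\\ \log(t/u_n),&\theta=1,\\ u_n^{1-\theta},&\theta>1.\end{cases}$$
In each case, the maximum in (4) has the order of its value at $j=1$, and $u_n/h^d$ is at most of that order. In the three respective cases, (5) therefore gives
$$h^{2s}\asymp\frac1{nh^{d(1+\theta)}},\qquad h^{2s}\asymp\frac{\log(\sqrt n\,h^d)}{nh^{2d}},\qquad h^s\asymp\frac{u_n}{h^d}.$$
In the middle case $h\ge cn^{-1/(2s+2d)}$, so the logarithm has order $\log n$. Solving for $h^s$ gives (8). □

*Proof of Corollary 4.5* Put $\theta=1/(\beta-1)\le1$. Condition (9) says that $\int_0^1z^{1/\theta}<\infty$. By Jensen's inequality, $t^{-1}\int_0^tz\le Ct^{-\theta}$. Hence $z(t)$ and $\bar z_n(t)$ are at most $Ct^{-\theta}$, and $u_n\le Cn^{-1/(1+\theta)}$. It follows that
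$$\nu_n(h)\le C\{nh^{d(1+\theta)}\}^{-1/2}\qquad\text{whenever }nh^{d(1+\theta)}\ge1.$$
Thus $\nu_n(h)\le h^s$ when $h$ is a large multiple of $n^{-1/(2s+d+d\theta)}$. This proves $r_n=O(n^{-\varrho})$.

Given $\varrho'>\varrho$, choose $\theta'\in(0,\theta)$ with $s/(2s+d+d\theta')<\varrho'$. Take the example of Sect. 5.1, or the first example of Sect. 5.2, with $z(u)\asymp u^{-\theta'}$. It satisfies (9), and $n^{-\varrho'}=o(r_n)$ by Corollary 4.4. Theorem 4.2(ii) now applies. □

*Proof of Proposition 4.6* Let $T$ be uniform on $[0,1]$. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. For a normalizing constant $c$, put
$$\mathbf f(x,y)=c\,\min(1,y-2)\,y^{-3}\,\chi\Big(\frac{x\sqrt y}{\log y}\Big),\qquad y>2,$$
and $\mathbf f=0$ for $y\le2$. The derivatives in $x$ are continuous. The integrands in (10) are $O(y^{-3/2})$ and $O(y^{-1}\log^{-2}y)$, so (10) holds. The density of $Y$ has order $y^{-7/2}\log y$ at infinity, so all moments of order below $5/2$ are finite. On the other hand, $\int y^2\mathbf f(0,y)\,dy=\infty$.

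In this model $G_n(Y_i)=1$ for all $i$. Put
$$\zeta_i=(nh)^{-1/2}\{Y_i-m(0)\}K(-X_i/h).$$
Since $(nh)^{-1}\sum_iK(-X_i/h)=O_{\mathbf P}(1)$, tightness of $\sqrt{nh}\{m_{n,h}(0)-m(0)\}$ would imply tightness of $\sum_i\zeta_i$.

For $t\ne0$ and any $B>2$,
$$|\mathbf Ee^{\mathrm it\zeta_1}|^2=1-\mathbf E[1-\cos t(\zeta_1-\zeta_2)]\le1-\mathbf P(\zeta_2=0)\,\mathbf E[(1-\cos t\zeta_1)1_{\{Y_1\le B\}}].$$
Here $\mathbf P(\zeta_2=0)\to1$, and
$$n\,\mathbf E[(1-\cos t\zeta_1)1_{\{Y_1\le B\}}]\longrightarrow\frac{t^2}2\int K^2\int_2^B\{y-m(0)\}^2\,\mathbf f(0,y)\,dy .$$
This limit tends to infinity with $B$. The characteristic function of $\sum_i\zeta_i$ therefore tends to zero at every $t\ne0$, which rules out tightness. □
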